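# A SHORT PROOF OF HOU'S WEAK APPROACHABILITY THEOREM FOR 2 × 2 GAMES WITH CONVEX PAYOFF RANGE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Two players repeat a game with a $2\times2$ matrix $M=\|m_{ij}\|$, each entry of which is a probability distribution on a bounded set $X$ in the plane. At stage $n$, player I puts weight $p_n$ on the first row while player II puts weight $q_n$ on the first column. A payoff $Y_n$ is drawn from the resulting mixture, and both players learn $p_n,q_n,Y_n$. A strategy is *pure* if it uses only the weights 0 and 1.

Write $\bar Y_N$ for the average of the first $N$ payoffs and $\delta$ for distance. A player *weakly approaches* a set $S$ if, for each $\nu>0$ and all large $N$, he has a strategy that makes $\operatorname{Prob}\{\delta(\bar Y_N,S)>\nu\}<\nu$ whatever his opponent does. The strategy may depend on $\nu$ and $N$. He *weakly excludes* $S$ if, for some fixed $\Delta>0$, he can in the same sense make $\operatorname{Prob}\{\delta(\bar Y_N,S)<\Delta\}<\nu$. These notions are Blackwell's [1]. They depend only on the closure of $S$, and a set that one player weakly approaches cannot be weakly excluded by the other.

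Let $a,b,c,d$ be the means of $m_{11},m_{12},m_{21},m_{22}$, and put

$$z(p,q)=pqa+p(1-q)b+(1-p)qc+(1-p)(1-q)d. \tag{1.1}$$

Let $R(p)$ be the segment traced by $z(p,\cdot)$ and $T(q)$ the segment traced by $z(\cdot,q)$. Let $\Omega$ be the range of $z$ and $k$ its diameter. With $\omega_n=z(p_n,q_n)$, the vectors $Y_n-\omega_n$ are martingale differences, so under any strategies

$$E\,|\bar Y_N-\bar\omega_N|^2\le(\operatorname{diam}X)^2/N. \tag{1.2}$$

By Chebyshev's inequality it is therefore enough to control $\bar\omega_N$.

We assume throughout that $\Omega$ is convex. Thus either $a,b,c,d$ are collinear, or $\Omega$ is the convex quadrilateral $abdc$, possibly degenerating to a triangle, and its diagonals $ad$ and $bc$ meet. In the second case we can arrange, by exchanging the players if necessary, that

$$\Omega\text{ is convex and has interior points},\qquad a\ne b,\qquad c\ne d. \tag{A}$$

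The normalization adopted by Hou [2] implies (A).

The main theorem of [2] (Theorems 2–5 and Lemma 10 there) has two parts. For convex $\Omega$, every set is weakly approachable by one player or weakly excludable by the other, with pure strategies if $\Omega$ has interior points. Under (A), the sets weakly approachable by I are exactly those containing a member of an explicit collection $\mathcal E^*$. We prove both parts (Theorems 3 and 4). Section 2 recalls the definition of $\mathcal E^*$ and states two conventions, left implicit in [2], with which we read it. The results of [2] for nonconvex $\Omega$ are not treated.

Hou constructs a strategy for one Lipschitz graph, then for two, and then for any number by an induction with several cases. Vieille [6] later proved the dichotomy for all finite matrices in all dimensions, using differential games of fixed duration; see also [5, Theorem 1.9]. That route needs the existence of the value of a differential game, and then a passage from continuous to discrete time. A self-contained proof of the existence of the value, based on the extremal aiming of [3], is given in [4]. We know of no earlier proof of the description by $\mathcal E^*$ other than Hou's.

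Here sufficiency follows from one inequality between four affine functions, which gives a single strategy for any number of graphs (Section 3). Necessity follows from ordinary backward induction (Section 4). No game in continuous time appears, and the minimax theorem is used only in the collinear case. We take from [2] the arcs and cells, the passage to mean payoffs, the device of prolonging a set by a short arc, and the use of a complementary set in Theorem 3. The collinear case is due to Blackwell [1].

EXAMPLE 1. The idea is visible when $z(p,q)=(q,p)$. The values of $\bar\omega_N$ still possible after $n$ stages then fill a square. Suppose a curve crosses $\Omega$ from left to right, is allowed to jump backwards, and has no stretch that is taller than it is wide. Player I discards the ends of the curve as the vertical sides of the square pass them. What remains is no wider than the square, hence no taller, so it cannot project both above and below the square. He plays the row that holds in place the side where it projects. The square then shrinks to a point near the curve.

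**2. The collection $\mathcal E$.** Assume (A) in this section and the next. Let $\Gamma$ be the convex cone generated by $a-d$ and $c-b$, and write $x\preceq y$ if $y-x\in\Gamma$. If the diagonals are taken as axes, then $\preceq$ is the coordinatewise order, $a$ and $c$ lie on the nonnegative half-axes, and $d$ and $b$ lie on the nonpositive ones. It follows that

$$z(p,0)\preceq z(p,1), \tag{2.1}$$

$$\Omega\cap(T(0)-\Gamma)=T(0),\qquad \Omega\cap(T(1)+\Gamma)=T(1). \tag{2.2}$$

An *arc* is the image of a continuous $\preceq$-nondecreasing map of a compact interval into $\Omega$. In Hou's coordinates the arcs are the graphs whose slopes lie between those of the diagonals. By (2.1), every arc extends along segments $R(p)$ to an arc from $T(0)$ to $T(1)$.

A *cell* is a set $V=\lambda\omega+(1-\lambda)\Omega$ with $\omega\in\Omega$ and $0\le\lambda\le1$. Its *left* and *right sides* are $T_V(q)=\lambda\omega+(1-\lambda)T(q)$ for $q=0$ and $q=1$ respectively.

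Consider lists $B_1,V_1,B_2,\dots,V_{m-1},B_m$ of arcs and cells. As a set, a list is the union of its arcs. Hou's collection $\mathcal E$ consists of the *admissible* lists in which $B_1$ begins on $T(0)$ and $B_m$ ends on $T(1)$. The collection $\mathcal E(V)$ is defined likewise with a cell $V$ in place of $\Omega$. A single arc is admissible. A longer list is admissible if it splits at some $V_t$ into a left and a right half with the following properties.

(i) Both halves are admissible. The arc $B_1$ comes at least as near to $T(0)$ as $B_{t+1}$ does, and $B_m$ comes at least as near to $T(1)$ as $B_t$ does.

(ii) $B_t$ ends on the right side of $V_t$, and $B_{t+1}$ begins on its left side. Each half intersects $V_t$ in a member of $\mathcal E(V_t)$ having no more arcs than that half.

(iii) For $1\le i\le t\le j<m$ there is a cell $V_{t,i,j}$, increasing with the interval $[i,j]$, which contains $V_i,\dots,V_j$ and $B_{i+1},\dots,B_j$. Its left side contains that of $V_t$ if $V_i\subset V_t$, and that of $V_i$ otherwise. Its right side contains that of $V_t$ if $V_j\subset V_t$, and that of $V_j$ otherwise.

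Finally, $\mathcal E^*$ consists of the sets $S$ such that, for every $\nu>0$, some member of $\mathcal E$ lies in the $\nu$-neighborhood of $S$. A set contains a member of $\mathcal E^*$ if and only if it is one.

Our two conventions are as follows. First, the extreme points $l_B,r_B$ of [2] are the ends of the arc $B$, and nearness to $T(q)$ in (i) is measured from the line carrying $T(q)$. If $T(q)$ is a point, a fixed supporting line through it is used. Second, in (ii) arcs enter $V_t$ by its left side and leave by its right side, in the sense that

$$\begin{aligned}
B&\subset V_t\cup(T_{V_t}(0)-\Gamma)&&\text{if }B\text{ is in the left half and ends in }V_t,\\
B&\subset V_t\cup(T_{V_t}(1)+\Gamma)&&\text{if }B\text{ is in the right half and begins in }V_t.
\end{aligned}\tag{2.3}$$

This is automatic when the intersections in (ii) are listed by the arcs and cells they inherit. Hou relies on it in his Lemma 6 and in the paragraph before that lemma.

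Little of the definition is needed for sufficiency. Call a sequence of arcs $B_1,\dots,B_m$ a *chain* if $B_1$ begins on $T(0)$, $B_m$ ends on $T(1)$, and for each pair $i<j$ there is a cell $U$ such that

(C1) one of $B_{i+1},\dots,B_j$ begins on $T_U(0)$, and one of $B_i,\dots,B_{j-1}$ ends on $T_U(1)$;

(C2) $B_i\subset U\cup(T_U(0)-\Gamma)$ and $B_j\subset U\cup(T_U(1)+\Gamma)$.

LEMMA 1. *The arcs of a member of $\mathcal E$ form a chain.*

PROOF. Given $i<j$, follow the recursion to the split $V_t$ that separates $B_i$ from $B_j$, and take $U=V_{t,i,j-1}$. Put $s=t$ if $V_i\subset V_t$, and $s=i$ otherwise. By (iii), $V_i\subset V_s\subset U$ and $T_{V_s}(0)\subset T_U(0)$. By (ii), $B_{s+1}$ begins on $T_{V_s}(0)$, which gives the first half of (C1). The arc $B_i$ ends in $V_i\subset V_s$ and belongs to the left half of the split at $V_s$, so (2.3) gives the first half of (C2). The second halves are symmetric. Q.E.D.

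**3. Sufficient condition.**

THEOREM 1. *Assume* (A), *and let $0<\varepsilon<\frac12$. There is a constant $C$, depending only on $a,b,c,d$ and $\varepsilon$, such that for every chain $D$ and every $N$ player* I *has a pure strategy ensuring*

$$\delta(\bar\omega_N,D)\le\varepsilon k+C/N. \tag{3.1}$$

*Hence he weakly approaches every chain, and every member of $\mathcal E$, with pure strategies.*

Put $z'(p,q)=z(p,\varepsilon+(1-2\varepsilon)q)$, so that $|z'-z|\le\varepsilon k$. The only purpose of $\varepsilon$ is to include the triangles. If $\Omega$ has four corners, the argument works with $\varepsilon=0$. The next lemma is a form of the classical fact that a convex quadrilateral is a projective image of a square.

LEMMA 2. *There are affine functions $g_0,g_1,h_0,h_1$, spanning the space of affine functions on the plane, such that*

$$g_0+g_1=h_0+h_1. \tag{3.2}$$

*On the range of $z'$ all four are nonnegative and $g_0+g_1\ge1$. Moreover, for $p,q\in\{0,1\}$,*

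$$h_p=0\text{ on }R(p),\quad h_p\ge0\text{ on }\Omega,\quad g_q\le0\text{ on }T(q),\quad g_q\ge0\text{ on }T(1-q). \tag{3.3}$$

PROOF. Since the diagonals meet, there is an equality of convex combinations $\mu_{11}a+\mu_{00}d=\mu_{10}b+\mu_{01}c$. For $i,j\in\{0,1\}$ put $\theta_{ij}=(1-\varepsilon)\mu_{ij}+\varepsilon\mu_{i,1-j}$. These numbers are positive, because $\mu_{i0}=\mu_{i1}=0$ would force $a=b$ or $c=d$. Expanding gives

$$\theta_{i1}z'(i,1)-\theta_{i0}z'(i,0)=(1-2\varepsilon)\,[\mu_{i1}z(i,1)-\mu_{i0}z(i,0)],$$

so we have a second equality of convex combinations,

$$\theta_{11}z'(1,1)+\theta_{00}z'(0,0)=\theta_{10}z'(1,0)+\theta_{01}z'(0,1). \tag{3.4}$$

The four points $z'(i,j)$ are not collinear, so (3.4) is their only affine relation, up to a factor. Values prescribed at these points therefore extend to an affine function if they obey (3.4). Prescribe

$$g_q(z'(i,j))=|j-q|/\theta_{ij},\qquad h_p(z'(i,j))=|i-p|/\theta_{ij}.$$

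In each case both sides of (3.4) receive the value 1. The prescribed values give (3.2), the linear independence of $g_0,g_1,h_0$, and the assertions about the range of $z'$.

The function $h_p$ vanishes at two points of the side $R(p)$, hence on the line carrying that side. This line supports $\Omega$, and $h_p$ is positive at $z'(1-p,0)\in\Omega$, so $h_p\ge0$ on $\Omega$. For $i=0,1$, the affine function $s\mapsto g_0(z(i,s))$ is zero at $\varepsilon$ and positive at $1-\varepsilon$. Hence $g_0\le0$ at $b,d$ and $g_0\ge0$ at $a,c$. The same reasoning applies to $g_1$. Q.E.D.

Parametrize the arcs of a chain $D$, in order, by disjoint compact intervals with union $J$. This gives a continuous map $\varphi:J\to D$. A *stretch* is a set $\varphi(J\cap[\alpha,\beta])$ with $\alpha\le\beta$ in $J$.

LEMMA 3. *At the jump from the end of an arc to the beginning of the next, $g_0$ does not increase and $g_1$ does not decrease. Every stretch $K$ satisfies*

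$$\min_K h_0+\min_K h_1\ \ge\ \min_K g_0+\min_K g_1. \tag{3.5}$$

PROOF. By (C1) with $j=i+1$, each jump goes from the right side of a cell to its left side. The first assertion thus follows from (3.3).

Choose points of $K$ minimizing $h_0$ and $h_1$. Call the earlier one $x$ and the later one $y$, and say that $x$ minimizes $h_p$ and $y$ minimizes $h_{1-p}$. By (3.2) and (3.3), the function

$$f=h_p-g_0=g_1-h_{1-p}$$

is nonnegative on $T(0)$ and nonpositive on $T(1)$. In particular $f(a)\le f(d)$ and $f(c)\le f(b)$, so $f$ is nonincreasing for $\preceq$. If $x$ and $y$ come from the same arc, then $f(x)\ge f(y)$. This says that $h_p(x)+h_{1-p}(y)\ge g_0(x)+g_1(y)$, and (3.5) follows.

Otherwise $x\in B_i$ and $y\in B_j$ with $i<j$. Let $U=\lambda\omega+(1-\lambda)\Omega$ be the cell for this pair. We claim that

$$h_p(x)-\min_K g_0\ge\lambda f(\omega). \tag{3.6}$$

Suppose $x\in U$. Then $h_p(x)\ge\lambda h_p(\omega)$, and by (C1) $K$ contains a point of $T_U(0)$, where $g_0\le\lambda g_0(\omega)$. Suppose instead $x\notin U$. Then (C2) gives $x\preceq x'$ for some $x'\in T_U(0)$, and the left side of (3.6) is at least $f(x)\ge f(x')\ge\lambda f(\omega)$. This proves the claim. Symmetrically,

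$$h_{1-p}(y)-\min_K g_1\ge-\lambda f(\omega).$$

Adding the two inequalities gives (3.5). Q.E.D.

PROOF OF THEOREM 1. Let $\omega_n'=z'(p_n,q_n)$, and for an affine function $f$ write

$$f[n]=\frac1N\sum_{i=1}^n f(\omega_i').$$

We allow $n$ to exceed $N$. By Lemma 2, the four sequences $g_q[n]$, $h_p[n]$ start at 0 and are nondecreasing, and $g_0[n]+g_1[n]\ge n/N$. Their increments are at most $L/N$, where $L$ is an upper bound for the four functions on $\Omega$.

Player I keeps a shrinking stretch $K_n=\varphi(J\cap[\alpha_n,\beta_n])$. Let $\alpha_{-1}=\min J$ and $\beta_{-1}=\max J$, and for $n\ge0$ put

$$\begin{aligned}
\alpha_n&=\max\{s\in J\cap[\alpha_{n-1},\beta_{n-1}]:\ g_0(\varphi(s))\le g_0[n]\},\\
\beta_n&=\min\{s\in J\cap[\alpha_n,\beta_{n-1}]:\ g_1(\varphi(s))\le g_1[n]\}.
\end{aligned}\tag{3.7}$$

The two sets are compact. They contain $\alpha_{n-1}$ and $\beta_{n-1}$ respectively, by (3.3) when $n=0$ and by monotonicity afterwards. Let $\tau$ be the first $n\ge0$ with $\alpha_n=\beta_n$.

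Suppose $n<\tau$. Then $g_0\circ\varphi>g_0[n]$ on $J\cap(\alpha_n,\beta_n]$. Since $g_0$ is continuous along arcs and does not increase at jumps, $g_0\ge g_0[n]$ on all of $K_n$. Likewise $g_1\ge g_1[n]$ on $K_n$. Hence $n/N\le2L$, so $\tau$ is finite. Also, by (3.5) and (3.2),

$$\min_{K_n}h_0+\min_{K_n}h_1\ \ge\ g_0[n]+g_1[n]\ =\ h_0[n]+h_1[n].$$

So there is a $p\in\{0,1\}$ with $h_{1-p}[n]\le\min_{K_n}h_{1-p}$. *Player* I *takes the least such $p$ as $p_{n+1}$.* After stage $\tau$ he plays 0.

The choice $p_{n+1}=p$ leaves $h_p[\cdot]$ unchanged and raises $h_{1-p}[\cdot]$ by at most $L/N$. The stretches decrease and $h_0,h_1\ge0$ on $\Omega$, so induction gives

$$h_p[n]\le\min_{K_n}h_p+L/N\qquad(p=0,1;\ 0\le n\le\tau). \tag{3.8}$$

Let $x\in D$ be the single point of $K_\tau$, and put $e(f)=f[\tau]-f(x)$. By (3.7), (3.8) and (3.2),

$$e(g_0),\,e(g_1)\ge0,\qquad e(h_0),\,e(h_1)\le L/N,\qquad e(g_0)+e(g_1)=e(h_0)+e(h_1).$$

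All four numbers are therefore at most $2L/N$ in absolute value. Now $e$ is linear, and the four functions span the affine functions. Applying $e$ to the constant 1 and to the two coordinates, we obtain

$$\tau-N=O(1),\qquad \frac1N\sum_{n=1}^{\tau}\omega_n'-x=O(1/N),$$

with constants depending only on $a,b,c,d,\varepsilon$. Replacing $\tau$ by $N$ in the sum changes $O(1)$ bounded terms. Since $|\omega_n-\omega_n'|\le\varepsilon k$, (3.1) follows. The last assertion of the theorem follows from (1.2) and Lemma 1. Q.E.D.

**4. Necessary condition.**

THEOREM 2. *Assume* (A). *If $S$ meets every member of $\mathcal E$, then for every $N$ player* II *has a pure strategy ensuring $\delta(\bar\omega_N,S)\le k/N$. Hence he weakly approaches $S$ with pure strategies.*

PROOF. Define closed sets backwards from $A_N=\{x:\delta(x,S)\le k/N\}$ by

$$A_n=\{x:\ x+T(q)/N\subset A_{n+1}\text{ for some }q\in\{0,1\}\}. \tag{4.1}$$

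If $0\in A_0$, player II keeps $(\omega_1+\dots+\omega_n)/N$ in $A_n$ by always playing the least suitable $q$, and we are done. Suppose $0\notin A_0$. We shall construct a member of $\mathcal E$ that misses $S$.

By (4.1) we can attach a point $x_w\notin A_n$ to each binary word $w$ of length $n\le N$, so that

$$x_\varnothing=0,\qquad x_{wq}=x_w+z(p_{wq},q)/N\quad(q=0,1) \tag{4.2}$$

for suitable $p_{wq}\in[0,1]$. Let $W_w$ be the cell $x_w+(1-n/N)\Omega$. Then $W_{wq}$ is a cell of $W_w$, and $T_{W_{wq}}(q)\subset T_{W_w}(q)$.

List the points attached to the words of length $N$, in lexicographic order, as $y_1,\dots,y_m$. Each is farther than $k/N$ from $S$. For $u<m$, the words of $y_u$ and $y_{u+1}$ have the form $w01\cdots1$ and $w10\cdots0$. Put $V_u=W_w$.

In the sum (4.2) that produces $y_u$, replace $z(p_{w0},0)$ by $z(p_{w0},1)$. This gives a point $r_u\in T_{V_u}(1)$. In the sum that produces $y_{u+1}$, replace $z(p_{w1},1)$ by $z(p_{w1},0)$. This gives a point $l_{u+1}\in T_{V_u}(0)$. Put also $l_1=y_1\in T(0)$ and $r_m=y_m\in T(1)$. By (2.1), $l_u\preceq y_u\preceq r_u$, so

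$$B_u=[l_u,y_u]\cup[y_u,r_u]$$

is an arc. It lies within $k/N$ of $y_u$, and so misses $S$. It remains to show that $B_1,V_1,\dots,B_m$ is admissible.

Let $D_w$ be the sublist formed by the arcs whose words begin with $w$ and the cells between them. Its first point $y_u$ is on the left side of $W_w$, and its last is on the right side. Apart from its initial and final segments, all of $D_w$, including its cells, lies in $W_w$. We show by induction on the number of arcs that $D_w$ is admissible, even if those two segments are shortened from their outer ends.

This is clear for a single arc. Otherwise split $D_w$ at $V_t=W_w$. The halves are $D_{w0}$ and $D_{w1}$, which are admissible by induction. We check the conditions on the left, the right being symmetric.

For (i), the first arc meets $T_{V_t}(0)$, which is where $B_{t+1}$ begins, and distance from the line of $T(0)$ does not decrease along an arc.

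For (ii), the left half ends at $r_t\in T_{V_t}(1)$. Only its initial segment can leave $V_t$, and that segment lies in $T_{V_t}(0)-\Gamma$, so (2.3) holds. Intersecting the half with $V_t$ merely shortens that segment, which by (2.2) then begins on $T_{V_t}(0)$. By induction the intersection belongs to $\mathcal E(V_t)$.

For (iii), all cells and inner arcs of $D_w$ lie in $V_t$, so we may take every $V_{t,i,j}$ equal to $V_t$.

Thus $D_\varnothing\in\mathcal E$, contrary to the hypothesis on $S$. Q.E.D.

THEOREM 3. *Assume* (A). *For any set $S$ in the plane the following are equivalent:*

(a) *$S$ contains a member of $\mathcal E^*$;*

(b) *for every $\nu>0$ the $\nu$-neighborhood of $S$ contains a chain;*

(c) *player* I *weakly approaches $S$ with pure strategies;*

(d) *player* I *weakly approaches $S$.*

*If they fail, player* II *weakly excludes $S$ with pure strategies.*

PROOF. Lemma 1 shows that (a) implies (b). Theorem 1 and (1.2) show that (b) implies (c), and (c) implies (d) trivially. If (a) fails, then for some $\Delta>0$ the set $\{x:\delta(x,S)\ge2\Delta\}$ meets every member of $\mathcal E$. By Theorem 2, player II weakly approaches that set with pure strategies. He thereby weakly excludes $S$, so (d) fails. Q.E.D.

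THEOREM 4. *Let $\Omega$ be convex, and fix either player. Every set in the plane is weakly approachable by him or weakly excludable by his opponent. If $\Omega$ has interior points, pure strategies suffice.*

PROOF. We may take the set $S$ to be closed. If $\Omega$ has interior points, name the players so that (A) holds. Theorem 3 settles the case of player I. Player II weakly approaches $S$ if it meets every member of $\mathcal E$, by Theorem 2. Otherwise some compact $D\in\mathcal E$ is at positive distance from $S$, and I weakly excludes $S$ by Theorem 1. All these strategies are pure.

If $\Omega$ lies in a line, the result is contained in [1, Theorem 4]; we include a proof. Identify the line with the real numbers. By von Neumann's minimax theorem we may put

$$v=\max_p\min_q z=\min_q\max_p z,\qquad v'=\min_p\max_q z=\max_q\min_p z.$$

Player I has a move ensuring $\omega_n\ge v$ and a move ensuring $\omega_n\le v'$. Player II has a move ensuring $\omega_n\ge v'$ and a move ensuring $\omega_n\le v$.

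Suppose a player has moves ensuring $\omega_n\ge\alpha$ and $\omega_n\le\beta$, where $\alpha\le\beta$ lie in $\Omega$. Let him use the first when $\sum_{i<n}(\omega_i-\alpha)<0$, and the second otherwise. Then $\sum(\omega_i-\alpha)$ never falls below $-k$ and $\sum(\omega_i-\beta)$ never exceeds $k$, so he weakly approaches $[\alpha,\beta]$.

Let $\Lambda$ be the segment between $v$ and $v'$. It follows that one player weakly approaches $\Lambda$, while the other weakly approaches each point of $\Lambda$. The first player weakly approaches $S$ if $S\supset\Lambda$, and otherwise the second weakly excludes it. The second player weakly approaches $S$ if $S$ meets $\Lambda$, and otherwise the first weakly excludes it. Q.E.D.
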